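# Pooling Layers Come in Pairs: The Depth–Width Tradeoff of Function-Sharing Kolmogorov–Arnold Networks on Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

By Kolmogorov's theorem, a Kolmogorov–Arnold network (KAN) with arbitrary continuous activations needs only two layers once its width is proportional to the input size. Function-sharing KANs for sets are used at widths far below the set size $n$. We determine how much their equivariant layers are worth in this regime. Fix the feature dimension and a number $R$ of pooling layers, and place no limit on pointwise computation. We prove that every set network of fixed size, whatever its depth, is a uniform limit of networks with $R$ pooling layers and width $O(n^{1/\lceil R/2\rceil})$. This exponent is optimal for every $R$: an explicit constant-width network with $R+1$ layers cannot be approximated to uniform error below $1/2$ at any smaller order of width. Thus every pooling layer adds expressive power, but the worst-case exponent improves only at every second layer. For exact representation, the worst-case width is $\Theta(n)$ for every fixed $R$. The lower bounds are topological and assume neither smoothness nor finite precision.

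## 1 Introduction

Many permutation equivariant networks for sets alternate between two operations. They transform each element separately, and they pool a summary of the set and broadcast it back (Zaheer et al., 2017). Elbaz et al. (2025) brought this design to KANs (Liu et al., 2024). Their function-sharing KANs (FS-KANs) tie learnable univariate functions according to a permutation group. They showed that FS-KANs and parameter-sharing MLPs approximate the same functions when size is unrestricted.

Such results do not explain why one should stack equivariant layers. For $n$ elements in $[0,1]^d$, a single pooling of $2nd+1$ features already represents every continuous invariant function (Amir et al., 2023). Practical networks are much narrower: Elbaz et al. use 36 channels for clouds of up to 1024 points. The question is what further pooling layers contribute at widths well below $n$.

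Learnable activations make this question hard. A continuous function can pack arbitrarily many bits into one real number, and this is how Kolmogorov (1957) collapses ordinary KANs to two layers. Arguments that count bits, linear regions or derivatives therefore do not apply. We ask how much of Kolmogorov's collapse survives function sharing.

**Our approach.** We view an FS-KAN as a sequence of pooled sums, each depending continuously on the earlier ones, and study it through covering dimension. The worst-case width needed to simulate a deeper network of fixed size turns out to have the following order.

| Pooling layers | 1 | 2 | 3 | 4 | 5 | 6 | any fixed $R$ |
|---|---|---|---|---|---|---|---|
| Uniform approximation | $n$ | $n$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/\lceil R/2\rceil}$ |
| Exact representation | $n$ | $n$ | $n$ | $n$ | $n$ | $n$ | $n$ |

**Contributions.** **(i)** We prove a compression theorem. Any network that pools $W$ numbers in total can be approximated with $2k-1$ pooling layers that each pool $O(W^2(nd)^{1/k})$ numbers, independently of the accuracy. **(ii)** We prove a lower bound with the same exponent, which separates every two consecutive numbers of pooling layers at constant uniform error. **(iii)** We show that removing one pooling layer exactly can force a network to pool about half as many numbers as the input contains.

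## 2 Related Work

**Width of set networks.** Wagstaff et al. (2019, 2022) proved that one sum pooling needs width $n$ to represent or approximate all continuous functions of $n$ scalars. Syed et al. (2026) give further lower bounds for DeepSets and Janossy pooling. Siegel et al. (2026) use Kolmogorov's shifted grids to obtain approximation rates with one pooling. Zweig and Bruna (2022) separate DeepSets from pairwise architectures under analytic activations. Bhattacharyya (2026) proves lower bounds for stacked DeepSets whose sums are noisy and therefore carry few bits. To our knowledge, neither a hierarchy in the number of poolings nor a compression theorem was known for arbitrary continuous activations.

**Communication and adaptive measurements.** Our hard function is a form of pointer chasing (Papadimitriou and Sipser, 1984; Nisan and Wigderson, 1993). The classical lower bounds count bits, and Abelson's (1980) bounds for real-valued messages assume differentiability. Krieg et al. (2024) showed that logarithmically many continuous measurements recover a vector to any accuracy, provided each is chosen adaptively with no continuity requirement on the choice. Our counting rounds are a pooled version of that idea. A network must also make its choices continuously, and overcoming this restriction is the main new step in our upper bound.

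**Topological tools.** We use the shifted grids of Kolmogorov (1957) and a version of the covering lemma of Ostrand (1965). Lemma A.3 is a standard argument of Lusternik–Schnirelmann type; see Gromov (2010) and Karasev (2014) for cohomological forms. We include proofs of these tools.

## 3 Function-sharing networks as pooling networks

We first recall FS-KANs for sets, then give an equivalent description and the examples used in the lower bounds. Throughout, $K=[0,1]^d$, $\mathcal X=K^n$ and $N=nd$. An input is $\mathbf x=(x_1,\dots,x_n)\in\mathcal X$, with coordinates $x_{p,j}$. All norms are maximum norms.

### 3.1 Preliminaries

**KA layers.** A KA layer has the form $\Phi(u)_i=\sum_j\phi_{i,j}(u_j)$, with continuous $\phi_{i,j}:\mathbb R\to\mathbb R$. Kolmogorov's theorem says that every continuous vector-valued map on a compact box in $\mathbb R^m$ is a composition of two KA layers with $2m+1$ hidden channels.

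**Function sharing.** An $S_n$-equivariant FS-KA layer can be written as
$$\Phi(\mathbf x)_q=\Phi_1(x_q)+\sum_{p=1}^n\Phi_2(x_p),$$
where $\Phi_1,\Phi_2$ are KA layers. We call it *pointwise* if $\Phi_2=0$, and a *pooling layer* otherwise. An invariant layer $\sum_p\Phi_2(x_p)$ also counts as a pooling layer. An invariant FS-KAN consists of equivariant layers, one invariant layer, and possibly some ordinary KA layers.

The *pooled width* of a layer is the dimension of the span of the values of $\Phi_2$. It is at most the number of output channels. For a parameter-sharing layer $x_q\mapsto\mathrm{ReLU}(Ax_q+B\sum_px_p+b)$, the pooled width is the rank of $B$.

### 3.2 Pooling networks

A **pooling network** with $R$ rounds computes
$$z_r(\mathbf x)=\sum_{p=1}^n\varphi_r\big(x_p,z_1(\mathbf x),\dots,z_{r-1}(\mathbf x)\big)\in\mathbb R^{w_r},\qquad r=1,\dots,R,$$
and outputs $\rho(z_1,\dots,z_R)\in\mathbb R$. The maps $\varphi_r$ and $\rho$ are arbitrary continuous functions and may depend on $n$. The network's *width* is $\max_rw_r$, its *total width* is $\sum_rw_r$, and its *transcript* is $\tau=(z_1,\dots,z_R)$.

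**Proposition 1** (proof in Appx. A.2).

1. An invariant FS-KAN or parameter-sharing MLP with $R$ pooling layers of pooled widths $w_1,\dots,w_R$ is a pooling network with these widths.
2. A pooling network with $R$ rounds and total width $W$ equals, on $\mathcal X$, an FS-KAN with $R$ pooling layers, $2R+2$ layers in all, and at most $3(d+W)+1$ channels.
3. It is a uniform limit of spline FS-KANs of that shape. It is also a uniform limit of ReLU parameter-sharing MLPs with $R$ pooling layers of pooled width at most $W$.

### 3.3 Examples and important cases

**Iterated kernel sums.** For a continuous $g:\mathbb R\to\mathbb R$, define
$$s_0=0,\qquad s_l=\sum_{p=1}^n\sum_{j=1}^d g(x_{p,j}-s_{l-1}). \tag{1}$$
The function $s_L$ has $L$ rounds of width one. It is also an FS-KAN with exactly $L$ layers and $2d$ channels. Element $q$ carries $x_{q,j}$ and $x_{q,j}-s_l$, and every activation is zero, the identity, or $\pm g$. We use two kernels.

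- $T_L$ denotes $s_L$ for the tent $g(u)=\max(0,1-|3Nu-1|)$.
- $C_L$ denotes $s_L$ for $g(u)=1/(1+u^2)$.

**Other architectures.** The efficient FS-KA layer $\Phi_1(x_q)+\Phi_2(\sum_px_p)$ of Elbaz et al. is one round, whose width is its number of input channels. Attention from learned inducing points to the set (Lee et al., 2019) is also one round, since its numerators and denominators are sums over the set. Our lower bounds apply to both.

## 4 A theoretical analysis of depth and width

Consider all functions on $\mathcal X$ computed by pooling networks of total width at most $W$, with any number of rounds. Let $w_{\rm app}$ be the least $w$ such that each of them is a uniform limit of $R$-round networks of width $w$. Let $w_{\rm ex}$ be the least $w$ such that each of them equals such a network. If $W\le R$, width one suffices, by pooling one scalar per round. Our main result covers every other fixed pair $(R,W)$.

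**Theorem 2** (proof in Appx. A.7). Fix $d\ge1$, $R\ge1$ and $W\ge R+1$. As $n\to\infty$,
$$w_{\rm app}=\Theta\big(n^{1/\lceil R/2\rceil}\big),\qquad w_{\rm ex}=\Theta(n).$$

The underlying bounds are explicit in all parameters. We begin with the upper bound.

**Theorem 3** (compression; proof in Appx. A.3). Let $f$ be computed by a pooling network of total width $W$. For every $k\ge1$, $f$ is a uniform limit on $\mathcal X$ of pooling networks with $2k-1$ rounds and width at most
$$2(W+1)^2\big\lceil(N+1)^{1/k}\big\rceil.$$

**Proof idea.** If no input coordinate lies near a certain fine grid, one pooled number encodes the whole set approximately. We search for such a grid. A round that counts the coordinates near $h$ candidate shifts reduces the number of offending coordinates by a factor $h$. However, a continuous network cannot select one candidate where several tie, and keeping them all cancels the gain.

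We resolve ties using the network for $f$. We discretize it into decision trees and give every tree node its own tie-breaking rule. At any input, only a few rules are ambiguous. An extra round evaluates the nodes whose rules are ambiguous or nearly so. If these include the input's entire path through a tree, we know $f$ approximately. Otherwise, the first missed node on the path supplies an unambiguous rule, and the search continues. Each reduction by $h$ therefore costs two rounds.

The assumption that $f$ has a narrow network cannot be dropped. Let $x_{(1)}\le\dots\le x_{(N)}$ be the sorted coordinates of $\mathbf x$.

**Proposition 4** (proof in Appx. A.4). Let $n$ be even. Every pooling network of total width less than $N/2$, at any depth, has uniform error at least $1/2$ on $\frac{3N}{2}\max_i\big(x_{(2i)}-x_{(2i-1)}\big)$.

The next result shows that spending two rounds per reduction is unavoidable.

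**Theorem 5** (hierarchy; proof in Appx. A.5). There is a box in $\mathcal X$ on which $T_{R+1}$ has the following property. If $w\ge1$ and
$$(2Rw+1)^{\lceil R/2\rceil}\le d\,\big\lfloor n/(R+1)\big\rfloor,$$
then every $R$-round pooling network of width $w$ gives the same output on two inputs of the box at which $T_{R+1}$ equals $0$ and $1$. In particular, its uniform error is at least $1/2$, even if $T_{R+1}$ is clipped to $[0,1]$.

**Proof idea.** The input encodes $R+1$ tables, and (1) follows a pointer through them. An adversary maintains a product of compact sets of tables on which the transcript is constant. Fixing a continuous message divides the number of topologically free table entries by $O(Rw)$. By giving up the next two tables, the adversary can fix two rounds of messages from all remaining tables at once. It then pays this factor only once per pair of rounds.

Kolmogorov's proof turns approximation into exact representation at the same width. Here no such step is possible.

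**Theorem 6** (exact representation; proof in Appx. A.6). Every $R$-round pooling network that equals $C_{R+1}$ on $\mathcal X$ has total width at least $d\lfloor n/2\rfloor-R$.

The proofs of Theorems 5 and 6 use sums only to combine $w_r$-dimensional summaries of groups of elements continuously. Both theorems therefore also hold for mean pooling and coordinatewise max pooling.

**Implications for FS-KANs.** Proposition 1 translates these bounds back to the original architectures.

**Corollary 7** (proof in Appx. A.7). Fix $d$ and $R$.

1. Every invariant $S_n$-FS-KAN with a fixed number of layers and channels is a uniform limit of spline FS-KANs with $R$ pooling layers, $2R+2$ layers and $O(n^{1/\lceil R/2\rceil})$ channels.
2. To approximate the $(R+1)$-layer FS-KAN $T_{R+1}$ to uniform error below $1/2$ with $R$ pooling layers, an FS-KAN or parameter-sharing MLP needs $\Omega(n^{1/\lceil R/2\rceil})$ channels. This holds for any number of pointwise layers.
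3. For $R\ge3$, the analytic function $C_{R+1}$ can be approximated arbitrarily well with $R$ pooling layers and $O(\sqrt n)$ channels. Representing it exactly with $R$ pooling layers needs $\Omega(n)$ channels.
4. For every $W$, a pooling network of total width $W$ is a uniform limit of networks with $2\lceil\log_2(N+1)\rceil-1$ rounds and width $4(W+1)^2$.

## 5 Conclusion

Under function sharing, Kolmogorov's depth collapse is replaced by a strict hierarchy in the number of pooling layers. For fixed-size targets, the cost of using only $R$ such layers is width $n^{1/\lceil R/2\rceil}$ for uniform approximation and width $n$ for exact representation.

The results concern expressivity and have several limitations. The compressed networks use very fine spline grids and high precision, and we make no claim about training them. We do not know the optimal dependence on $W$. The lower bounds concern worst-case error, and this is necessary: under any input distribution some grid is avoided with high probability, and the single pooled code of Appx. A.3 then suffices. Finally, we treat only sets. The corresponding tradeoff for symmetries such as $S_n\times S_m$, which also pool along rows and columns, remains open.

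## A Proofs

### A.1 Supporting lemmas

The *order* of a family of sets is the largest number of its members that contain a common point.

Let $\tau$ be the transcript of the rounds constructed so far. Call $U\subseteq\mathcal X$ **visible** if it is open and is a union of fibers of $\tau$. Finite unions and intersections of visible sets are visible, and visible sets stay visible when rounds are added. For visible $U$, the set $\tau(\mathcal X\setminus U)$ is compact and disjoint from $\tau(U)$. Hence
$$\chi_U(z)=\min\big\{1,\operatorname{dist}(z,\tau(\mathcal X\setminus U))\big\}$$
is continuous, and $\chi_U(\tau(\mathbf x))>0$ exactly when $\mathbf x\in U$. We set $\chi_{\mathcal X}=1$.

**Lemma A.1.** Let $(U_\alpha)$ be a finite family of visible sets of order at most $m$. Let $\Psi_\alpha(\mathbf x)=\sum_p\psi_\alpha(x_p)$, with $\psi_\alpha:K\to\mathbb R^b$ continuous. After one more round of width $mb$, each $\Psi_\alpha$ is constant on every fiber that meets $U_\alpha$. In particular, $U_\alpha\cap\Psi_\alpha^{-1}(J)$ becomes visible for every open $J$.

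*Proof.* Choose vectors $u_\alpha\in\mathbb R^m$ such that any $m$ or fewer are linearly independent. Pool the function
$$\varphi(x,z)=\sum_\alpha\chi_{U_\alpha}(z)\,u_\alpha\otimes\psi_\alpha(x).$$
If $\mathbf x,\mathbf x'$ share the old transcript $z$ and the new pooled vector, then
$$\sum_\alpha\chi_{U_\alpha}(z)\,u_\alpha\otimes\big(\Psi_\alpha(\mathbf x)-\Psi_\alpha(\mathbf x')\big)=0.$$
At most $m$ coefficients $\chi_{U_\alpha}(z)$ are nonzero, so the corresponding differences vanish. ∎

**Lemma A.2** (after Ostrand). Let $\mathcal U$ be a finite visible cover of $\mathcal X$ of order at most $m$, and let $\mathcal N$ be any finite set. There are visible sets $V_{\nu,U}\subseteq U$ and $Z_\nu$, for $\nu\in\mathcal N$ and $U\in\mathcal U$, such that:

1. for each $\nu$, the sets $V_{\nu,U}$ are pairwise disjoint and cover $\mathcal X\setminus Z_\nu$;
2. the family $(Z_\nu)$ has order at most $m$.

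*Proof.* Choose pairwise distinct primes $\theta_{\nu,U}$. Let $V_{\nu,U}$ be the set of $\mathbf x\in U$ at which $U$ is the unique maximizer of $U'\mapsto\theta_{\nu,U'}\chi_{U'}(\tau(\mathbf x))$. These sets are visible, and they are disjoint for fixed $\nu$. Put $E_\nu=\mathcal X\setminus\bigcup_UV_{\nu,U}$.

Suppose $\mathbf x$ lies in $m$ of the sets $E_\nu$. For each such $\nu$, two members of $\mathcal U$ containing $\mathbf x$ tie for the positive maximum. Join them by an edge labeled $\nu$. This loopless multigraph has $m$ edges and at most $m$ vertices, so it has a cycle, possibly of length two. Multiply the tie equations around the cycle and cancel the positive factors $\chi_U$. This equates the products of two disjoint nonempty sets of primes, which is impossible.

So any $m$ of the $E_\nu$ have empty intersection. They are compact unions of fibers, so the same holds for their images under $\tau$. By compactness, it also holds for sufficiently small open neighborhoods of these images. Let $Z_\nu$ be the preimages of those neighborhoods. ∎

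For the lower bound, let $A$ be a compact subset of a cube $[0,1]^P$ with coordinates $y_i$, and let $\emptyset\ne I\subseteq P$. An *$I$-test* on $A$ is a family of continuous functions $g_i:A\to\mathbb R$, $i\in I$, with $g_i=-1$ where $y_i=0$ and $g_i=1$ where $y_i=1$. By Tietze's theorem, a test on a closed subset of $A$ extends to a test on $A$. Call $A$ **$I$-essential** if every $I$-test on $A$ has a common zero. We use three facts.

- **(E1)** The cube is $P$-essential. This is the Poincaré–Miranda theorem.
- **(E2)** An $I$-essential set is $I'$-essential for every nonempty $I'\subseteq I$, since an $I'$-test can be completed by $g_i=2y_i-1$. Moreover, each $y_i$ with $i\in I$ takes every value in $[0,1]$ on it. Indeed, an omitted $t\in(0,1)$ gives the zero-free test $\operatorname{sign}(y_i-t)$, and the endpoints follow by compactness.
- **(E3)** If $A'\times A''$ is $I$-essential and $I$ consists of coordinates of $A'$, then $A'$ is $I$-essential. To see this, pull tests back along the projection.

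**Lemma A.3.** Let $A$ be essential for a disjoint union $I_0\cup\dots\cup I_m$ of nonempty sets, and let $a:A\to\mathbb R^m$ be continuous. Then some fiber of $a$ is $I_j$-essential for some $j$.

*Proof.* Suppose not. For $t\in a(A)$ and each $j$, take an $I_j$-test on $a^{-1}(t)$ without a common zero and extend it to $A$. The image of its common zero set is compact and misses $t$. Hence $t$ has a neighborhood whose preimage contains no compact $I_j$-essential set, for any $j$. By the Lebesgue number lemma, there is $\gamma>0$ such that no closed cube of side at most $\gamma$ has an $I_j$-essential preimage.

For $0\le j\le m$, let $G_j\subset\mathbb R^m$ consist of the points all of whose coordinates have distance at least $\gamma/(3(m+1))$ from $\gamma(\mathbb Z+\frac j{m+1})$. Each coordinate of a point excludes at most one $j$, so the sets $G_j$ cover $\mathbb R^m$.

Each $G_j$ is a union of separated closed cubes of side less than $\gamma$, and finitely many of them meet $a(A)$. Thus $a^{-1}(G_j)$ carries an $I_j$-test without a common zero. Extend these $m+1$ tests to $A$. Together they form a test for $\bigcup_jI_j$ without a common zero, a contradiction. ∎

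### A.2 Proof of Proposition 1

(1) By induction over layers, the features of element $p$ before the $r$-th pooling layer are a continuous function of $(x_p,z_{<r})$, the same function for all $p$. Let $z_r$ be the pooled term of that layer, written in a basis of the span of its possible values.

(2) Suppose element $p$ carries $(x_p,z_{<r})$, which ranges over a compact set. One pointwise layer copies these channels and appends their Kolmogorov inner sums, of which there are at most $2(d+W)+1$. The next layer applies the outer functions of $\varphi_r$, sums over $p$, and again copies $(x_p,z_{<r})$. In round $R$ we use an invariant layer, which retains $z_{<R}$ as $\sum_pz_{<R}/n$. Two ordinary KA layers then compute $\rho$.

(3) Approximate the activations by splines, uniformly on compact neighborhoods of their reachable arguments. The finite composition converges by uniform continuity. For MLPs, approximate each $\varphi_r$ and $\rho$ by a ReLU network in the same way, and carry earlier values using $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$. Duplicating rows with opposite signs does not increase the rank of a pooling matrix. ∎

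### A.3 Proof of Theorem 3

Split the rounds of the given network into scalar rounds. Then $f=\rho(s)$, where $s=(s_1,\dots,s_W)$ and
$$s_l(\mathbf x)=Q_l(\mathbf x,s_{<l}(\mathbf x)),\qquad Q_l(\mathbf x,v)=\sum_p\varphi_l(x_p,v).$$
Fix $0<\varepsilon\le1$, and put $c=(W+1)^2$ and $h=\lceil(N+1)^{1/k}\rceil$.

We build a new network, with transcript $\tau$, one round at a time. Call a visible set **settled** if $\|s(\mathbf x)-s(\mathbf x')\|\le\varepsilon$ for any two of its points with $\tau(\mathbf x)=\tau(\mathbf x')$. Visible subsets and finite unions of settled sets are settled, and settled sets stay settled when rounds are added. Our goal is to make $\mathcal X$ settled.

**Step 1: decision trees for $s$.** By uniform continuity, choose $\varepsilon/2=\delta_W\ge\dots\ge\delta_1>0$ such that, for $l\ge2$,
$$\|v-s_{<l}(\mathbf x)\|\le\delta_{l-1}\quad\Longrightarrow\quad|Q_l(\mathbf x,v)-s_l(\mathbf x)|<\frac{\delta_l}{2(W+1)}. \tag{2}$$
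For $l=1$ we have $Q_1=s_1$.

For $r\in\{0,\dots,W\}$, let $\Gamma_{l,r}=\delta_l(\mathbb Z+\frac r{W+1})$. *Run $r$* on input $\mathbf x$ proceeds as follows, for $l=1,\dots,W$. If $Q_l(\mathbf x,v_{<l})\in\Gamma_{l,r}$, the run aborts. Otherwise, $v_l$ is the midpoint of the component of $\mathbb R\setminus\Gamma_{l,r}$ containing that value.

By induction using (2), every value produced satisfies $|v_l-s_l(\mathbf x)|\le\delta_l$. If run $r$ aborts at step $l$, then $s_l(\mathbf x)$ has distance less than $\delta_l/(2(W+1))$ from $\Gamma_{l,r}$. For each $l$ this holds for at most one $r$. There are $W$ steps and $W+1$ runs, so some run finishes.

A *node* of depth $l$ is a tuple $\nu=(r,v_1,\dots,v_l)$ produced by run $r$ on some input. Let $O_\nu$ be the set of all such inputs. There are finitely many nodes, because $s$ is bounded, and they form $W+1$ rooted trees. For $l<W$, put $Q_\nu=Q_{l+1}(\cdot,v_1,\dots,v_l)$. This is a sum over $p$ of a fixed continuous function of $x_p$. We have:

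- $O_\nu=\mathcal X$ at each root;
- $O_{\nu'}=O_\nu\cap Q_\nu^{-1}(H_{\nu'})$ for each child $\nu'$ of $\nu$, where the $H_{\nu'}$ are open intervals, disjoint for different children;
- the sets $O_\nu$ of depth $W$ cover $\mathcal X$, and $s$ varies by at most $\varepsilon$ on each.

**Step 2: one round reduces the order of a cover.** *Let $\mathcal U$ be a finite visible cover of order at most $m$. After one round of width $m$, there is a finite visible cover of order at most $c$, each member of which is settled or is contained in a member of $\mathcal U$.*

Apply Lemma A.2 with $\mathcal N$ the set of nodes of depth less than $W$. Then apply Lemma A.1 to the sets $Z_\nu$ and the sums $Q_\nu$. Define $O'_\nu=\mathcal X$ at each root and, for a child $\nu'$ of $\nu$,
$$O'_{\nu'}=O'_\nu\cap Z_\nu\cap Q_\nu^{-1}(H_{\nu'}).$$
By induction, these sets are visible for the new transcript and satisfy $O'_\nu\subseteq O_\nu$. The new cover consists of
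$$D=\bigcup_{\operatorname{depth}\nu=W}O'_\nu\qquad\text{and}\qquad O'_\nu\cap V_{\nu,U}\quad(\nu\in\mathcal N,\ U\in\mathcal U).$$
The set $D$ is settled, and each other member lies in some $U$.

To see that this is a cover, take $\mathbf x$ and the path of a run that finishes on it. If $\mathbf x\in Z_\nu$ at every node of this path of depth less than $W$, then $\mathbf x\in D$. Otherwise, let $\nu$ be the first node with $\mathbf x\notin Z_\nu$. Then $\mathbf x\in O'_\nu$, and $\mathbf x\in V_{\nu,U}$ for some $U$.

For each tree and depth, a point lies in at most one $O'_\nu$. For that $\nu$, it lies in at most one $V_{\nu,U}$. The order is therefore at most $W(W+1)+1\le c$.

**Step 3: searching for an empty grid.** Choose $\eta>0$ such that $\|\mathbf x-\mathbf x'\|\le\eta$ implies $\|s(\mathbf x)-s(\mathbf x')\|\le\varepsilon$. A *window* is a nonempty open arc of $\mathbb R/\eta\mathbb Z$. Let $\mathcal P(b)$ be the following statement.

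> There is a finite visible cover of order at most $c$ in which every unsettled member $U$ has a window $J_U$ such that each $\mathbf x\in U$ has fewer than $b$ of its $N$ coordinates in $J_U$ modulo $\eta$.

Before any round, $\mathcal P(h^k)$ holds with the cover $\{\mathcal X\}$, because $h^k>N$. We show that two rounds of width $ch$ turn $\mathcal P(b)$ into $\mathcal P(b/h)$.

Inside each $J_U$, choose $h$ disjoint open arcs. Let $\beta_{U,i}:\mathbb R/\eta\mathbb Z\to[0,1]$ be continuous, zero outside the $i$-th arc, and equal to one on a smaller window $J_{U,i}$. Put
$$a_{U,i}(\mathbf x)=\sum_{p,j}\beta_{U,i}(x_{p,j}).$$
By Lemma A.1, one round of width $ch$ makes all the sets $U\cap\{a_{U,i}<b/h\}$ visible. They cover $U$, since $\sum_ia_{U,i}<b$ on $U$. On the $i$-th of them, fewer than $b/h$ coordinates lie in $J_{U,i}$.

Replace each unsettled $U$ by these $h$ sets. The resulting cover has order at most $ch$. Step 2 now restores order $c$ with one more round of width $ch$. Each unsettled member inherits a window from a set containing it. This proves $\mathcal P(b/h)$, so $\mathcal P(h)$ holds after $2(k-1)$ rounds.

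**Step 4: encoding the set.** For the cover in $\mathcal P(h)$, define $J_{U,i}$ and $a_{U,i}$ as in Step 3. The points of $K$ with no coordinate in $J_{U,i}$ modulo $\eta$ form finitely many disjoint closed boxes of diameter at most $\eta$. Let $e_{U,i}:K\to\mathbb R$ be continuous and equal to $(n+1)^t$ on the $t$-th box. Apply Lemma A.1 to the unsettled sets $U$, each with the $2h$ sums $a_{U,i}$ and $\sum_pe_{U,i}(x_p)$. This is round $2k-1$, and its width is $2ch$.

Let $\mathbf x,\mathbf x'$ have the same transcript and lie in one of these sets $U$. Fewer than $h$ coordinates of $\mathbf x$ lie in $J_U$, so $a_{U,i}(\mathbf x)=0$ for some $i$. Then $a_{U,i}(\mathbf x')=0$ too, and all elements of both inputs lie in the boxes for $J_{U,i}$.

The base-$(n+1)$ digits of $\sum_pe_{U,i}(x_p)$ count the elements in each box. Hence $\mathbf x$ is within $\eta$ of a permutation of $\mathbf x'$. Since $s$ is permutation invariant, $\|s(\mathbf x)-s(\mathbf x')\|\le\varepsilon$. So $\mathcal X$ is settled.

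**Step 5: the readout.** By compactness, there is $\gamma>0$ such that $\|\tau(\mathbf x)-\tau(\mathbf x')\|<\gamma$ implies $\|s(\mathbf x)-s(\mathbf x')\|<2\varepsilon$. Cover $\tau(\mathcal X)$ by finitely many open $\gamma$-balls with centers $\tau(\mathbf x^t)$, and take a subordinate partition of unity $(\lambda_t)$. Extend $\hat s=\sum_t\lambda_t\,s(\mathbf x^t)$ continuously to the whole transcript space. Then $\|\hat s\circ\tau-s\|\le2\varepsilon$ on $\mathcal X$. With readout $\rho\circ\hat s$, the networks converge uniformly to $f$ as $\varepsilon\to0$. ∎

### A.4 Proof of Proposition 4

Let $M=N/2$. For $y\in[0,1]^M$, let $u(y)\in K^{n/2}$ have coordinates $(3i+y_i)/(3M)$, for $0\le i<M$. The target function equals $\|y-y'\|$ at the input $(u(y),u(y'))$.

The map $y\mapsto\tau(u(y),u(y))$ has fewer than $M$ components. By the Borsuk–Ulam theorem, it agrees at two antipodal boundary points $y,y'$ of the cube. These satisfy $\|y-y'\|=1$.

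By induction over rounds, $(u(y),u(y'))$ has this same transcript, because each of its pooled vectors is the average of two equal ones. The network therefore gives one output at two inputs where the target is $0$ and $1$. ∎

### A.5 Proof of Theorem 5

**The box.** Number the input coordinates $0,\dots,N-1$. Restrict coordinate $i$ to the values $(3i+y_i)/(3N)$, with $y_i\in[0,1]$. On this box the tent kernel gives
$$s_{l-1}=i/N\quad\Longrightarrow\quad s_l=y_i, \tag{3}$$
since coordinate $i$ contributes $y_i$ and every other coordinate contributes zero.

Form $R+1$ groups of $\lfloor n/(R+1)\rfloor$ elements, with coordinate $0$ in the first group. Freeze any remaining elements at arbitrary values. Let $P_l$ be the set of coordinates of group $l$. The *message* of a group in round $r$ is its contribution $\sum_p\varphi_r(x_p,z_{<r})$ to $z_r$.

**The invariant.** Put $k=\lceil R/2\rceil$ and $B=2Rw+1$, so that $|P_l|\ge B^k$. For $j=0,\dots,\lfloor R/2\rfloor$, we construct a state in which groups $1,\dots,2j$ are frozen. Each group $l>2j$ ranges over a compact set $A_l\subseteq[0,1]^{P_l}$ and has a set $I_l\subseteq P_l$ of size $B^{k-j}$. We require:

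- (a) $\prod_{l>2j}A_l$ is essential for $\bigcup_{l>2j}I_l$;
- (b) $z_1,\dots,z_{2j}$ are constant on this product;
- (c) $s_{2j}=i/N$ on this product, for some $i\in I_{2j+1}$.

For $j=0$, take full cubes and choose the sets $I_l$ with $0\in I_1$. The requirements hold by (E1) and (E2).

**Passing two rounds.** Suppose the state for $j$ is given and $2j+2\le R$. Write $a=2j+1$ and $b=2j+2$. We make four choices, in order.

1. By (b), the message of group $b$ in round $a$ is a continuous map $A_b\to\mathbb R^w$. By (E2) and (E3), $A_b$ is $I_b$-essential, and $|I_b|\ge B\ge w+1$. Apply Lemma A.3 with $w+1$ singletons. We obtain a fiber $A_b'$ of this message and an index $i'\in I_b$ such that $y_{i'}$ takes every value in $[0,1]$ on $A_b'$.

2. By (E2), we can freeze group $a$ at a point of $A_a$ with $y_i=i'/N$. Then $s_a=i'/N$ by (3).

3. The round-$a$ messages of all groups up to $b$ are now constant. Hence $z_a$ is a continuous function on $A^*=\prod_{l>b}A_l$ alone. The messages of the groups $l>b$ in both rounds $a$ and $b$ therefore form one continuous map $A^*\to\mathbb R^{2Rw}$, after padding with zeros.

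   By (E2) and (E3), $A^*$ is essential for $\bigcup_{l>b}I_l$. Split each $I_l$ with $l>b$ into $B$ equal parts $I_{l,0},\dots,I_{l,B-1}$. Lemma A.3 gives a fiber of the map that is essential for $\bigcup_{l>b}I_{l,t}$, for some $t$. Set $I_l'=I_{l,t}$.

   This fiber is a product $\prod_{l>b}A_l'$. Indeed, the prescribed round-$a$ messages impose a separate condition on each group and determine $z_a$. Given that value of $z_a$, the prescribed round-$b$ messages also impose separate conditions.

4. Choose $i''\in I'_{b+1}$ and freeze group $b$ at a point of $A_b'$ with $y_{i'}=i''/N$. Then $s_b=i''/N$ by (3). All messages in rounds $a$ and $b$ are now constant.

The sets $A_l'$ and $I_l'$ give the state for $j+1$.

**The end.** If $R$ is even, we reach $j=k$. The whole transcript is then constant, while $s_{R+1}=y_i$ takes every value in $[0,1]$.

If $R$ is odd, we reach $j=k-1$ and make only the first two choices, with $a=R$ and $b=R+1$. All groups other than $b$ are then frozen, and the transcript is constant on $A_b'$. On that set, $s_{R+1}=y_{i'}$ takes every value in $[0,1]$. ∎

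### A.6 Proof of Theorem 6

We use two classical facts about finite-dimensional compact metric spaces (Hurewicz and Wallman, 1941, Chapters IV and VI).

- **(D1)** If $\dim A>m$, every continuous map $A\to\mathbb R^m$ has a fiber of dimension at least $\dim A-m$.
- **(D2)** Every compact space of dimension $m\ge1$ contains an $m$-dimensional *Cantor manifold*. This is a compact connected space of dimension $m$ that no closed subset of dimension at most $m-2$ disconnects. Cubes are Cantor manifolds.

Put $D_r=d\lfloor n/2\rfloor-\sum_{t\le r}(w_t+1)$, and suppose for contradiction that $D_R\ge1$.

Use the box of Appx. A.5, and divide the elements into two groups of at least $\lfloor n/2\rfloor$ elements each. For a vector $u$ of input coordinates of one group, define
$$F_u(t)=\sum_i\frac1{1+(u_i-t)^2}.$$
The poles of this rational function determine the multiset of coordinates of $u$. The coordinates lie in disjoint intervals, so the poles determine $u$. Thus $F_u$ and $F_{u'}$ agree at only finitely many points when $u\ne u'$. On an input $(u,v)$, the recursion (1) reads $s_{r+1}=F_u(s_r)+F_v(s_r)$.

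For $r=0,\dots,R$, we construct compact sets $A,B$ of inputs of the two groups such that:

- both have dimension at least $D_r$;
- $z_1,\dots,z_r$ and $s_r$ are constant on $A\times B$;
- one of them, say $A$, is a Cantor manifold on which $u\mapsto F_u(s_r)$ is not constant.

For $r=0$, take the two full boxes. Now suppose $r<R$.

Apply (D1) to the map on $B$ that records its group's message in round $r+1$ together with $F_v(s_r)$. By (D2), some fiber contains a Cantor manifold $B'$ of dimension at least $D_{r+1}\ge1$. Let $\beta$ be the value of $F_v(s_r)$ on $B'$, and choose distinct $v,v'\in B'$.

The values of $F_u(s_r)$ on $A$ fill a nondegenerate interval. Choose an interior point $\alpha$ of it such that $F_v(\alpha+\beta)\ne F_{v'}(\alpha+\beta)$. The level set $\{u\in A:F_u(s_r)=\alpha\}$ disconnects $A$, so it has dimension at least $D_r-1$. By (D1), it contains a compact set $A'$ of dimension at least $D_{r+1}$ on which this group's message in round $r+1$ is constant.

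On $A'\times B'$, both $z_{r+1}$ and $s_{r+1}=\alpha+\beta$ are constant. The map $v\mapsto F_v(s_{r+1})$ is not constant on $B'$. This completes the induction, with the roles of the groups exchanged.

At $r=R$, the transcript is constant on $A\times B$ but $C_{R+1}=s_{R+1}$ is not, a contradiction. Hence $D_R\le0$, which is the claimed bound. ∎

### A.7 Proofs of Theorem 2 and Corollary 7

Theorem 3 with $k=\lceil R/2\rceil$ bounds $w_{\rm app}$ from above, since $2k-1\le R$. The functions $T_{R+1}$ and $C_{R+1}$ have total width $R+1\le W$. Theorems 5 and 6 therefore give
$$w_{\rm app}\ge\frac{\big(d\lfloor n/(R+1)\rfloor\big)^{1/\lceil R/2\rceil}-1}{2R},\qquad w_{\rm ex}\ge\frac{d\lfloor n/2\rfloor-R}{R}.$$

Amir et al. (2023) prove that there is a continuous $\psi:\mathbb R^d\to\mathbb R^{2N+1}$ for which $\sum_p\psi(x_p)$ determines the multiset of the $n$ elements. By compactness and Tietze's theorem, every continuous invariant function on $\mathcal X$ is a continuous function of this sum. Hence $w_{\rm ex}\le2N+1$, which proves Theorem 2.

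In Corollary 7, item 1 follows from Proposition 1 and Theorem 3. Item 2 follows from Proposition 1 and Theorem 5. Item 3 follows from item 1, Proposition 1 and Theorem 6. Item 4 is Theorem 3 with $k=\lceil\log_2(N+1)\rceil$. ∎
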